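\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gram}{\operatorname{gram}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rn}[1]{\|#1\|_{\cA}}

\title{On the exact effect of self-normalization on the largest singular value of lag-$\tau$ sample auto-correlation matrices of light-tailed i.i.d.\ noise}
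\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension $p$ and the sample size $n$ grow proportionally, the largest singular values of the lag-$\tau$ sample auto-correlation and auto-covariance matrices of standardized noise are known to have the same limit. We determine how far this equivalence can be sharpened. For a fixed lag and i.i.d.\ entries with finite moments of all orders, $n$ times the difference of the two values is asymptotically normal, with explicit mean and variance. The limit is non-degenerate unless the entries are random signs. So the exact rate is $n^{-1}$, and no deterministic correction improves it, whereas the existing comparison argument stops at $n^{-1/2}$. Under the same assumptions, the leading singular vectors of the two matrices asymptotically coincide. Both results also hold at lag zero, that is, for the sample correlation and covariance matrices.
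\end{abstract}

\section{Introduction}

Suppose that a $p$-dimensional time series follows the factor model
\[
\mathbf y_i=\boldsymbol\mu+\mathbf B\mathbf f_i+\bep_i,\qquad i=1,\dots,n,
\]
where the errors $\bep_i$ have independent and identically distributed (i.i.d.) standardized components. The number of factors can be estimated from the large singular values of lagged sample auto-covariance matrices \citep{LY12,LWY17}. To remove the dependence of such methods on the units of the components, \citet{LLL22} proposed to use auto-correlation matrices instead. The relevant noise matrices are
\[
\bS_\tau=\frac1{n-1}\sum_{i=1}^n(\bep_i-\bar\bep)(\bep_{i+\tau}-\bar\bep)^t,\qquad
\bR_\tau=[\diag(\bS_0)]^{-1/2}\,\bS_\tau\,[\diag(\bS_0)]^{-1/2},
\]
with time indices read modulo $n$. Write $\bS_\tau^*=\bS_\tau\bS_\tau^t$ and $\bR_\tau^*=\bR_\tau\bR_\tau^t$. In this paper we ask to what precision $\lambda_{\max}(\bR^*_\tau)$ can be replaced by $\lambda_{\max}(\bS^*_\tau)$ when $p/n\to y\in(0,\infty)$.

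The first-order theory is well developed. For fixed $\tau\ge1$, \citet{LPY15} found the limiting spectral distribution (LSD) of $\bS_\tau^*$, and \citet{WY16} proved that $\lambda_{\max}(\bS_\tau^*)$ tends to its right end point $b$. \citet{LLL22} transferred both facts to $\bR^*_\tau$ under a $(4+\delta)$-th moment condition. Their argument follows that of \citet{J04} for $\tau=0$, which was extended by \citet{H22}. It bounds the change of a singular value by the largest deviation of a sample variance from one. A single sample variance already fluctuates on the scale $n^{-1/2}$, so no better rate can be obtained in this way.

More is known at lag zero. For entries with subexponential tails and $y\ne1$, \citet{BPZ12} (symmetric entries) and \citet{PY12} showed that the largest eigenvalue of the sample correlation matrix obeys the same Tracy--Widom law as that of the sample covariance matrix. This compares two distributions. For the two eigenvalues computed from one sample, the rigidity estimates used there give a difference of at most $n^{-2/3+o(1)}$. For spiked eigenvalues, normalization changes the fluctuations of order $n^{-1/2}$ \citep{MJMY21}. For heavy tails it changes even the first-order behaviour \citep{LLLXZ26}. We are not aware of a result giving the exact order of the difference at the edge of the LSD, for any lag.

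We show that this order is $n^{-1}$. If the entries are i.i.d.\ with all moments finite and fourth moment $\kappa$, then for fixed $\tau\ge1$
\[
n\{\lambda_{\max}(\bR_\tau^*)-\lambda_{\max}(\bS_\tau^*)\}\ \Rightarrow\
\mathcal N\Big(-\frac{4b(\kappa-1)}{1+\sqrt{1+8y}},\ \frac{8b^2(\kappa-1)}{y}\Big).
\]
This improves the known rate, and for $\kappa>1$ it supplies a matching lower bound. The lower bound applies in particular to Gaussian errors, so no stronger moment assumption in \citet{LLL22} can give a faster rate. We do not prove the limit theorem under their weaker $(4+\delta)$-th moment condition.

The proof is a second-order perturbation argument, and it faces two obstacles. The perturbation has norm at least of order $n^{-1/2}$, which exceeds the expected spacing of the top singular values. It is also a function of the same data as the matrix it perturbs. We show that it is small \emph{relative to the resolvent}, and we handle the dependence by an expansion in single entries, in the spirit of \citet{LP09}. No local law is used. The information needed at the edge comes from deleting one of the $p$ series and bounding the change of the top singular value from both sides by variables of equal mean. For Wigner matrices, the law of such a change was found by \citet{Hu22} with other methods. Away from the edge we rely on \citet{LPY15} and on the concentration theory of \citet{BBH23} and \citet{BH24}.

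Section 2 states the results, and Section 3 contains the proofs.

\section{Main results}

\subsection{Preliminary}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\preceq$ for the positive semidefinite order, and $\Rightarrow$ for convergence in distribution. Let $\bep_i=(\epsilon_{i,1},\dots,\epsilon_{i,p})^t$. We call $(\epsilon_{1,j},\dots,\epsilon_{n,j})^t$ the $j$-th series and denote its sample mean by $\bar\epsilon_j$.

\begin{itemize}
\item \textbf{Assumption (A).} The $\epsilon_{i,j}$ are i.i.d.\ real variables whose law does not depend on $n$. They have mean $0$, variance $1$ and finite moments of all orders. We put $\kappa=\E\epsilon_{1,1}^4$.
\item \textbf{Assumption (B).} $p=p(n)$ and $p/n\to y\in(0,\infty)$.
\end{itemize}

Under these assumptions $\|\diag(\bS_0)-I\|\to0$ in probability, so $\bR_\tau$ is defined with probability tending to one. By \citet{LPY15}, for fixed $\tau\ge1$ the empirical spectral distribution $F^{\bS^*_\tau}$ converges to a law $F$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}F(dx)$ satisfies
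\begin{equation}\label{cubic}
z^2y^2m^3+zy(y-1)m^2-zm-1=0,
\end{equation}
and the right end point of its support is
\[
b=\tfrac18\big(-1+20y+8y^2+(1+8y)^{3/2}\big).
\]
Centering and the cyclic convention are changes of bounded rank, so they do not affect this statement.

\subsection{Exact rate for the largest eigenvalue}

\begin{theorem}\label{T1}
Suppose that Assumptions (A) and (B) hold, fix $\tau\ge1$, and let $D_n=\lambda_{\max}(\bR_\tau^*)-\lambda_{\max}(\bS_\tau^*)$. Then
\begin{equation}\label{clt}
nD_n\Rightarrow\mathcal N\Big(-\frac{4b(\kappa-1)}{1+\sqrt{1+8y}},\ \frac{8b^2(\kappa-1)}{y}\Big).
\end{equation}
In particular, if $\kappa>1$, then for every $t>0$,
\begin{equation}\label{lower}
\limsup_{n\to\infty}\ \sup_{c\in\mathbb R}\Prob\big(|D_n-c|\le t/n\big)\le\frac{t\sqrt y}{2b\sqrt{\pi(\kappa-1)}}.
\end{equation}
Moreover, suppose that $a_n(\|\bS_\tau\|-m_n)$ converges in distribution for some constants $m_n$ and $0<a_n=o(n)$. Then it converges jointly with $nD_n$, and the two limits are independent.
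\end{theorem}

\begin{remark}
The case $\kappa=1$ occurs only for random signs, and then $D_n=o_P(n^{-1})$. In all cases, a limit law for $\|\bS_\tau\|$ on any scale larger than $n^{-1}$, such as $n^{-2/3}$, passes to $\|\bR_\tau\|$ with the same centering.
\end{remark}

\begin{remark}
The L\'evy distance between $F^{\bR_\tau^*}$ and $F^{\bS_\tau^*}$ is at least $\min(|D_n|,1/p)$. Hence for $\kappa>1$ this distance, which \citet{LLL22} show to vanish, is not $o_P(n^{-1})$ either. We do not claim a matching upper bound for it.
\end{remark}

\subsection{Limiting behaviour of the leading singular vectors}

\begin{theorem}\label{T2}
Suppose that Assumptions (A) and (B) hold and fix $\tau\ge1$. With probability tending to one, the largest singular values of $\bR_\tau$ and $\bS_\tau$ are simple. Their unit left and right singular vectors $u_R,v_R$ and $u_S,v_S$ satisfy
\[
|u_R^tu_S|\to1,\qquad |v_R^tv_S|\to1\qquad\text{in probability.}
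\]
\end{theorem}

\subsection{Comparison with sample correlation matrix}

At lag zero the matrices are positive semidefinite, so we state the result for their own eigenvalues. The rate is the same, but the constants differ.

\begin{theorem}\label{T3}
Under Assumptions (A) and (B),
\[
n\{\lambda_{\max}(\bR_0)-\lambda_{\max}(\bS_0)\}\Rightarrow
\mathcal N\Big(-\frac{(\kappa-1)(1+\sqrt y)^2}{\sqrt y},\ \frac{3(\kappa-1)(1+\sqrt y)^4}{y}\Big).
\]
The independence statement of Theorem \ref{T1} holds for this difference, and Theorem \ref{T2} holds for $\tau=0$.
\end{theorem}

Thus on the Tracy--Widom scale the two eigenvalues agree on the same sample, and not only in law.

\section{Proofs}

We treat all fixed $\tau\ge0$ together. Sections \ref{s2} and \ref{s3} describe the top of the spectrum of $\bS_\tau$. Section \ref{s4} computes the first- and second-order effects of the sample variances. The theorems then follow from a Schur complement.

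\subsection{Symmetrization}

Let $N=n-1$. \emph{In this section $y$ stands for $p/N$}; all constants depend continuously on it. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. It holds w.o.p.\ on $\cE$ if the same is true of the probability that it fails and $\cE$ occurs. In such statements, $o(1)$ denotes an error smaller than any prescribed positive constant. We often use that exchangeable variables $x_j\ge0$ with $p^{-1}\sum_jx_j=o_P(1)$ satisfy $x_1=o_P(1)$.

Let $P=I_n-\one\one^t/n$, let $X_0=N^{-1/2}(\bep_1,\dots,\bep_n)P$, and let $T$ be the cyclic shift by $\tau$, so that $\bS_\tau=X_0TX_0^t$. Set
\[
d=1,\ \theta=1,\ \bT=I_n\quad\text{if }\tau=0;\qquad
d=2,\ \theta=0,\ \bT=\begin{pmatrix}0&T\\T^t&0\end{pmatrix}\quad\text{if }\tau\ge1 .
\]
Then $\bT^2=I$, and $\bT$ commutes with $\bP=I_d\otimes P$. Define
\[
X=I_d\otimes X_0,\qquad H=X\bT X^t,\qquad \delta_j=(\bS_0)_{jj}-1,\qquad\Delta=I_d\otimes\diag(\delta_1,\dots,\delta_p).
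\]
The largest eigenvalues of $H$ and of $(I+\Delta)^{-1/2}H(I+\Delta)^{-1/2}$ are $\|\bS_\tau\|$ and $\|\bR_\tau\|$.

Let $\sigma=\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $H$, and let $G(z)=(z-H)^{-1}$. Let $\psi$ be a real unit eigenvector for $\sigma$, chosen uniformly if $\sigma$ is multiple. With $e_j\in\mathbb R^p$ and $e_i\in\mathbb R^n$ the coordinate vectors, put
\[
E_j=I_d\otimes e_j,\qquad F_i=I_d\otimes e_i,\qquad \psi_j=E_j^t\psi\in\mathbb R^d,\qquad Y_i=X\bT F_i .
\]
Note that $\sum_iY_iY_i^t=XX^t$. For a square matrix $A$ with $d\times d$ blocks, $\langle A\rangle$ is the $d\times d$ matrix of the traces of its blocks, divided by $N$. For a vector with $d$ blocks, $\gram(\cdot)$ is the Gram matrix of the blocks. We have
\[
\cS_1(A):=\E XAX^t=\langle\bP A\bP\rangle\otimes I_p,\qquad \cS_2(A):=\E X^tAX=\langle A\rangle\otimes P .
\]

For $0<s<1$ let
\[
\nu(s)=\frac{\theta+s}{1-s^2},\qquad \zeta(s)=\frac ys+\nu(s).
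\]
Up to $O(n^{-1})$, $\langle(\bT-s)^{-1}\rangle=\nu(s)I$ and $\langle(\bT-s)^{-2}\rangle=\nu'(s)I$. The function $\zeta$ is strictly convex. Let $s_*$ be its minimizer, and put $\sigma_*=\zeta(s_*)$, $g_*=s_*/y$ and $r=\sigma_*g_*-1$. Then $\nu'(s_*)=y/s_*^2=1/(yg_*^2)$. For $\tau\ge1$ this gives $r=(1-s_*^2)/(1+s_*^2)$, $2yr^2+r=1$ and $\sigma_*^2=y(1+r)^3/(2r^2)$. For $\tau=0$ it gives $s_*=\sqrt y/(1+\sqrt y)$. Hence
\begin{equation}\label{const}
r=\frac2{1+\sqrt{1+8y}},\ \ \sigma_*^2=b\quad(\tau\ge1);\qquad r=\frac1{\sqrt y},\ \ \sigma_*=(1+\sqrt y)^2\quad(\tau=0).
\end{equation}

For $z>\sigma_*$ let $g(z)=s/y$, where $s\in(0,s_*)$ solves $\zeta(s)=z$. Then $g(z)\uparrow g_*$ as $z\downarrow\sigma_*$. The number $g(z)$ is the integral of $(z-x)^{-1}$ against the LSD of $H$. For $\tau\ge1$ this follows by substituting $g(z)=-z\,m(z^2)$ in \eqref{cubic}, and for $\tau=0$ it is the Mar\v cenko--Pastur equation.

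\subsection{Estimates away from the edge}\label{s2}

We use the following case of the sharp matrix concentration theorem of \citet[Section 2.3.2]{BH24}. Let $A_0$ and $B_k$ be deterministic Hermitian matrices of size $O(n)$, and let $\xi_k$ be independent real standardized variables with $|\xi_k|\le2n^{1/10}$. Suppose that $\|\sum B_k^2\|=O(1)$, that $\max_k\|B_k\|=O(n^{-1/2})$, and that the covariance matrix of the entries of $\sum\xi_kB_k$ has norm $O(n^{-1})$. Then w.o.p., uniformly in $A_0$,
\begin{equation}\label{bvh}
\operatorname{sp}\Big(A_0+\sum\xi_kB_k\Big)\subset\operatorname{sp}(A_0\otimes1+\Lambda+\Lambda^\dagger)+[-o(1),o(1)],\qquad\Lambda=\sum B_k\otimes l_k .
\end{equation}
Here $\dagger$ denotes the adjoint, and the $l_k$ are the creation operators on the full Fock space. Thus $l_k^\dagger l_{k'}=\one_{\{k=k'\}}$, and the $l_k+l_k^\dagger$ form a free semicircular family.

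We apply this to the matrix $\left(\begin{smallmatrix}0&X\\X^t&0\end{smallmatrix}\right)$, which is linear in the $\epsilon_{i,j}$. Truncating the entries at $n^{1/10}$ and standardizing them changes $X$ w.o.p.\ only by a scalar factor $1+o(1)$. So \eqref{bvh} holds under Assumption (A). In particular, $\|X\|\le C$ w.o.p.

\begin{lemma}\label{L1}
Fix $\eta>0$. Let $M$ and $A$ be deterministic Hermitian matrices of sizes $dp$ and $dn$, with $\eta I\preceq M\preceq\eta^{-1}I$ and $\|A\|,\|\cS_2(M)-A\|\le1-\eta$. Put $K_t=(\bT-tA)^{-1}$, and suppose that
\begin{equation}\label{stab}
t^2\|\cS_1(K_t^2)\|\,\|\cS_2(M^2)\|\le1-\eta\qquad(0\le t\le1).
\end{equation}
Then w.o.p., uniformly in $M$ and $A$,
\[
X\big(\bT+\cS_2(M)-A\big)^{-1}X^t\preceq M^{-1}+\cS_1(K_1).
\]
\end{lemma}

\begin{proof}
Fix a small $t_0>0$. For $t\in[t_0,1]$ let
\[
L_t=\begin{pmatrix}(tM)^{-1}+\cS_1(K_t)&X\\X^t&\bT+t(\cS_2(M)-A)\end{pmatrix},\qquad\Theta=\diag(tM,K_t).
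\]
The map $\cS(\cdot)=\sum B_k(\cdot)B_k=\Lambda^\dagger(\cdot)\Lambda$ sends $\diag(A_1,A_2)$ to $\diag(\cS_1(A_2),\cS_2(A_1))$. Thus $\E L_t=\Theta^{-1}+\cS(\Theta)$. As in \citet{L99}, the free model of $L_t$ factorizes:
\[
\Theta^{-1}+\cS(\Theta)+\Lambda+\Lambda^\dagger=(1+\Theta\Lambda)^\dagger\Theta^{-1}(1+\Theta\Lambda).
\]
By positivity of $\cS$ and \eqref{stab}, $\|(\Theta\Lambda)^2\|^2=\|\cS(\Theta\cS(\Theta^2)\Theta)\|\le1-\eta$. So the free model has an inverse of bounded norm. By \eqref{bvh} and a finite net in $t$, w.o.p.\ $L_t$ is invertible for all $t\in[t_0,1]$. The Schur complement of its lower right block is then invertible as well. This complement is continuous in $t$, and it is positive definite at $t_0$ if $t_0$ is small. It is therefore positive definite at $t=1$.
\end{proof}

\begin{lemma}\label{L2}
Let $\eta>0$ be small and fixed, $z_0=\sigma_*+\eta$ and $G_0=G(z_0)$.
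\begin{itemize}
\item[(a)] W.o.p., $\sigma=\sigma_*+o(1)$ and $\tr G_0=dp\,(g(z_0)+o(1))$.
\item[(b)] W.o.p., $E_j^tG_0E_j\preceq(g(z_0)+o(1))I$ and $\|Y_i^tG_0Y_i\|\le C$ for all $i,j$, where $C$ does not depend on $\eta$.
\item[(c)] For each small fixed $t>0$, w.o.p.\ every complex unit vector $\phi$ with $\phi^\dagger H\phi\ge\sigma_*-t^2$ satisfies $\|\gram(\bT X^t\phi)-I/(dyg_*^2)\|\le Ct$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s\in[s_*/2,s_*)$, and let $\Gamma,\Gamma'$ be Hermitian $d\times d$ matrices within distance $c_0(s_*-s)$ of $sI$. Take $M=y^{-1}\Gamma'\otimes I_p$ and $A=\Gamma\otimes P$. For $\Gamma=\Gamma'=sI$, the left side of \eqref{stab} equals $(ts)^2\nu'(ts)/y\le(s/s_*)^2$, up to $O(n^{-1})$. It is Lipschitz in $\Gamma,\Gamma'$, so \eqref{stab} holds if $c_0$ is a small constant. Lemma \ref{L1} gives
\begin{equation}\label{opb}
X\big(\bT+(\Gamma'-\Gamma)\otimes P\big)^{-1}X^t\preceq\big(y\Gamma'^{-1}+\langle(\bT-\Gamma\otimes I)^{-1}\rangle\big)\otimes I_p+O(n^{-1}).
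\end{equation}

(a) With $\Gamma=\Gamma'=sI$ and $s$ close to $s_*$, we get $\sigma\le\sigma_*+o(1)$. The remaining claims follow from the convergence of the spectral distribution of $H$. That convergence holds w.o.p.\ by the bounded differences inequality, because changing one series changes $H$ by rank at most $2d$.

(b) Take $\Gamma=\Gamma'=sI$ with $\zeta(s)=z_0$. Bounded changes of rank one alter block traces by $O(n^{-1})$, so they preserve \eqref{stab}. First add $\lambda ee^t$ to $M$, where $e$ is a real unit vector and $\lambda$ is large and fixed. Lemma \ref{L1} gives
\[
z_0-H+O(n^{-1})\succeq\big(g(z_0)^{-1}-\lambda^{-1}\big)ee^t .
\]
Since $z_0-H\succeq(\eta/2)I$, it follows that $e^tG_0e\le g(z_0)+o(1)$. A finite net in the range of $E_j$ gives the first claim.

Next, instead add $\vartheta ee^t$ to $A$, where $e$ is a column of $F_i$ and $\vartheta=(1-s_*)/2$. We have $(\bT-\vartheta ee^t)^{-1}\succeq\bT+\frac\vartheta2\bT ee^t\bT$. The same reasoning gives $(X\bT e)^tG_0(X\bT e)\le3/\vartheta$.

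(c) Take $s=s_*-t/c_0$, $\Gamma=sI+t\Omega$ and $\Gamma'=sI+t\Omega'$, with Hermitian $\Omega,\Omega'$ of norm at most one. Let $a=\bT X^t\phi$, $K=(\bT-s_*)^{-1}$ and $\mathcal D(\Omega)=\langle K(\Omega\otimes I)K\rangle$. Expand \eqref{opb} to first order in $t$, using $\zeta(s)=\sigma_*+O(t^2)$, and evaluate at $\phi$. Using both signs of $(\Omega,\Omega')$, we obtain
\[
a^\dagger\big((\Omega'-\Omega)\otimes I\big)a+\phi^\dagger\big((\mathcal D(\Omega)-\nu'(s_*)\Omega')\otimes I\big)\phi=O(t).
\]
Taking $\Omega=0$ and $\Omega'$ in a basis gives $\gram(a)=\nu'(s_*)\gram(\phi)+O(t)$. This proves (c) for $d=1$. For $d=2$, since $\tr T=\tr T^2=0$,
\[
\mathcal D(\Omega)-\nu'(s_*)\Omega=\frac{\diag(\Omega_{22},\Omega_{11})-\Omega}{(1-s_*^2)^2}+O(n^{-1}).
\]
The main term ranges over all traceless Hermitian matrices. So the choice $\Omega'=\Omega$ gives $\gram(\phi)=I/2+O(t)$.
\end{proof}

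\subsection{Deleting one series}\label{s3}

When $\sigma$ is simple, let $\cG$ be the inverse of $\sigma-H$ on $\psi^\perp$, extended by $\cG\psi=0$. Put
\[
\Psi=n\psi\psi^t,\qquad\cA=\cG+\Psi,\qquad\mu=\frac{\tr\cG}{dp}.
\]
Set $\mu=\infty$ when $\sigma$ is multiple.

In this subsection a prime marks an object built from the series $2,\dots,p$. Let $\xi$ be the first series, and let $Z=N^{-1/2}X'\bT(I_d\otimes\xi)$. For $z>\sigma'$ define the Schur complement
\[
\Xi(z)=zI-E_1^tHE_1-Z^tG'(z)Z .
\]
It is positive definite if and only if $z>\sigma$, and in that case $\Xi(z)^{-1}=E_1^tG(z)E_1$. For $\sigma'<z\le z_0$,
\begin{equation}\label{schur}
\Xi(z)=\Xi(z_0)-(z_0-z)I-Z^tD(z)Z,\qquad D(z)=G'(z)-G'(z_0)\succeq0 .
\end{equation}
We also use the bound \citep[Lemma B.26]{BS10}, valid for deterministic $A$ and $q\ge1$,
\begin{equation}\label{qf}
\E|\xi^tA\xi-\tr A|^{2q}\le C_q\|A\|_F^{2q}.
\end{equation}

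\begin{lemma}\label{L3}
\begin{itemize}
\item[(a)] $\mu=g_*+o_P(1)$ and $\|\cG\|=o_P(n)$.
\item[(b)] The variables $p|\psi_1|^2$, $p|\psi_2|^2$, $n\bar\epsilon_1^2$, $n\bar\epsilon_2^2$ converge jointly to independent variables with laws $\chi_d^2/d$, $\chi^2_d/d$, $\chi_1^2$, $\chi_1^2$.
\item[(c)] Up to errors $o_P(1)$,
\[
E_1^t\cG E_1=g_*I,\qquad\frac1N\sum_iY_i^t\cG Y_i=\Big(\sigma_*-\frac1{g_*}-\theta\Big)I,\qquad\frac1N\sum_i\tr Y_i^t\Psi Y_i=\frac1{yg_*^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $\eta$, Lemma \ref{L2}(a),(b) and exchangeability give $E_1^tG_0E_1=g(z_0)I+o_P(1)$. Let $\eta=\eta_n\to0$ so slowly that $\eta\sqrt n\to\infty$, that this relation remains true, and that Lemma \ref{L2}(a),(b) hold for $H$ and $H'$ with probability tending to one. We may also assume that $|\sigma-\sigma_*|+|\sigma'-\sigma_*|\le\eta/2$. Then $\Xi(z_0)=g_*^{-1}I+o_P(1)$. Put
\[
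z=\sigma+n^{-2},\qquad\ell=g_*p\,(z-\sigma').
\]

\emph{Step 1: an upper bound for $\ell$.} By exchangeability, $\E\,p|\psi_1|^2=1$. The vector $\phi=\psi-G_0E_1\Xi(z_0)\psi_1$ therefore satisfies $|\phi-\psi|=o_P(1)$, and $E_1^t\phi=0$. Since $(\sigma-H)\psi=0$ and $G_0(\sigma-H)G_0\preceq G_0$,
\begin{equation}\label{test}
(\sigma-\sigma')|\phi|^2\le\phi^t(\sigma-H)\phi\le\psi_1^t\Xi(z_0)\psi_1 .
\end{equation}
Hence $\ell\le p|\psi_1|^2+o_P(1)$.

\emph{Step 2: a lower bound for $\ell$.} Let $\phi_k$ be real orthonormal eigenvectors of $H'$ for the eigenvalues $\sigma_k'$. Define
\[
a_k=\bT X'^t\phi_k,\qquad w_k=g_*\sqrt p\,Z^t\phi_k=g_*\sqrt y\sum_i\xi_iF_i^ta_k\in\mathbb R^d .
\]
By Lemma \ref{L2}(c), the conditional covariance of $w_1$ given the other series tends to $I/d$. By Lemma \ref{L2}(b),
\begin{equation}\label{deloc}
|F_i^ta_1|^2\le(z_0-\sigma')\tr\big(Y_i'^tG'(z_0)Y_i'\big)\le C\eta\qquad\text{for all }i.
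\end{equation}
The blocks of $a_1$ are orthogonal to $\one$. By Lyapunov's theorem, the conditional law of $(w_1,\sqrt n\,\bar\epsilon_1)$ tends in probability to $\mathcal N(0,I/d)\otimes\mathcal N(0,1)$.

The eigenvalues of $D(z)$ are $D_k(z)=(z_0-z)/\{(z-\sigma_k')(z_0-\sigma_k')\}$. As $\Xi(z)$ is positive definite, \eqref{schur} yields
\begin{equation}\label{sand}
\frac{w_1w_1^t}\ell+\sum_{k\ge2}\frac{D_k(z)}{g_*p}\,w_kw_k^t\preceq(1+o_P(1))I .
\end{equation}
In particular, $|w_1|^2\le\ell+o_P(1)$.

\emph{Step 3: the two bounds agree.} By Steps 1 and 2, $\min(|w_1|^2,p|\psi_1|^2)\Rightarrow\chi_d^2/d$. This law has mean $1=\E\,p|\psi_1|^2$. By Fatou's lemma, $p|\psi_1|^2$ minus this minimum tends to zero in $L^1$. Thus
\begin{equation}\label{equal}
\ell=|w_1|^2+o_P(1)=p|\psi_1|^2+o_P(1).
\end{equation}

\emph{Step 4: proof of (a).} Put $c_k=D_k(\sigma'+1/p)/p$, which does not depend on $\xi$. Since $\ell=O_P(1)$, we have $c_k\le O_P(1)D_k(z)/p$ uniformly in $k$. Evaluate \eqref{sand} at the vector $w_1$ and use \eqref{equal}. This gives
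\[
\Sigma:=\sum_{k\in\mathcal K}c_k(w_1^tw_k)^2=o_P(1),\qquad\mathcal K=\{k\ge2:\sigma_k'\ge\sigma_*-\sqrt\eta\}.
\]
Apply Lemma \ref{L2}(c) to the complex unit vectors in the span of $\phi_1$ and $\phi_k$. By polarization, the conditional covariance of $(w_1,w_k)$ tends to $I_{2d}/d$, uniformly in $k\in\mathcal K$. By \eqref{deloc}, the fourth cumulant contributes $O(\eta)$ to the conditional mean of $(w_1^tw_k)^2$. That mean is therefore $1/d+o_P(1)$, uniformly in $k\in\mathcal K$. The conditional mean of $(w_1^tw_k)^4$ is bounded.

By the Minkowski and Paley--Zygmund inequalities, $\Sigma\ge\frac1{4d}\sum_{\mathcal K}c_k$ with conditional probability bounded below. Hence $\sum_{\mathcal K}c_k=o_P(1)$. The other $c_k$ with $k\ge2$ have sum at most $C\sqrt\eta\,\tr G'(z_0)/p$. So $\sum_{k\ge2}c_k=o_P(1)$.

The term $k=2$ shows that $p(\sigma'-\sigma'_2)\to\infty$ in probability. Consequently
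\[
\tr\cG'=(1+o_P(1))\sum_{k\ge2}\frac1{\sigma'+1/p-\sigma_k'}=\tr G'(z_0)+o_P(p)=dp\,(g_*+o_P(1)).
\]
This is (a) for $p-1$ series. The sequence $p(n)$ was arbitrary, so (a) follows.

\emph{Step 5: proof of (b).} Regard $\phi$ as a vector in the space of $H'$. By \eqref{test}, $\phi^t(\sigma'-H')\phi=O_P(n^{-1})$. Since $n(\sigma'-\sigma_2')\to\infty$, we get $|\psi\mp\phi_1|=o_P(1)$ for one of the signs. By exchangeability of the series $2,\dots,p$, the variable $p|\psi_2|^2$ is within $o_P(1)$ of the corresponding quantity for $\phi_1$, which does not depend on $\xi$. Now (b) follows from \eqref{equal}, the conditional limit in Step 2, and the symmetry between the first two series.

\emph{Step 6: proof of (c).} The matrix $\cG-G_0+\psi\psi^t/(z_0-\sigma)$ is positive semidefinite, and its trace is $o_P(n)$ by (a). So $\cG$ may be replaced by $G_0$ in the first two claims, and the first is then already proved. By \eqref{qf}, up to $o_P(1)$ we have $E_1^tHE_1=\theta I$ and
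\[
Z^tG'(z_0)Z=\langle\bT X'^tG'(z_0)X'\bT\rangle=\langle\bT X^tG_0X\bT\rangle=\frac1N\sum_iY_i^tG_0Y_i .
\]
The middle step is a change of bounded rank and norm $O(1/\eta)$. The second claim now follows from $\Xi(z_0)=g_*^{-1}I+o_P(1)$. The third is Lemma \ref{L2}(c) with $\phi=\psi$.
\end{proof}

We also need moment bounds. Define $\cE_\gamma=\{\mu\le g_*+\gamma\}$ and
\[
\alpha_j=1+\tr E_j^t\cA E_j,\qquad\alpha=\alpha_1,\qquad\beta_i=1+|X_0e_i|^2+\tr Y_i^t\cA Y_i .
\]

\begin{lemma}\label{L4}
There is $\gamma_0>0$ such that $\E\,\alpha^q\one_{\cE_{\gamma_0}}=O(1)$ for every $q$. Moreover, w.o.p.\ on $\cE_{\gamma_0}$, we have $\sum_i\beta_i=O(n)$ and $\max_i\beta_i=o(n)$.
\end{lemma}

\begin{proof}
Let $0<\gamma\le1$. On $\cE_\gamma$ we have $\tr\cA\le Cn$, so $\sigma-\sigma_2\ge1/(Cn)$. Comparing eigenvalues gives
\begin{equation}\label{dom}
\cA\preceq CK\,G(z)\qquad\text{if }K\ge1\text{ and }\sigma<z\le\sigma+K/n .
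\end{equation}
The bound on $\sum\beta_i$ follows from $\sum Y_iY_i^t=XX^t$. By \eqref{dom} with $z=z_0$ and Lemma \ref{L2}(b), $\beta_i\le C\eta n$ for every small fixed $\eta$.

To bound $\alpha$, fix $\eta\le\gamma$ with $g(z_0)\ge g_*-\gamma/2$. Let $z_1>\sigma'$ solve $\tr G'(z_1)=dp(g_*+2\gamma)$. This is a soft edge in the sense of \citet{SV13}, and it does not depend on $\xi$. By interlacing, $z_1\le\sigma+1/(dp\gamma)$ on $\cE_\gamma$. Take $z=z_1+K/n$ with $1\le K\le\sqrt n$. The conditions
\[
\|X'\|\le C,\qquad0\le z_0-z\le2\gamma,\qquad\tr D(z)\le3dp\gamma,\qquad\|D(z)\|\le n/K
\]
do not involve $\xi$, and they hold w.o.p.\ on $\cE_\gamma$. Under them, $\tr Z^tD(z)Z=\xi^tA\xi/N$ with $\tr A\le C\gamma n$ and $\|A\|_F^2\le Cn^2/K$. By \eqref{qf}, \eqref{schur} and Lemma \ref{L2}(b), on $\cE_\gamma$ and outside an event of probability $O(K^{-q})$,
\[
\Xi(z)\succeq(g_*^{-1}-C\gamma)I .
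\]
Here $C$ does not depend on $\gamma$. Choose $\gamma=\gamma_0$ with $C\gamma_0\le1/(2g_*)$. Then $z>\sigma$ and $E_1^tG(z)E_1\preceq2g_*I$, so $\alpha\le C'K$ by \eqref{dom}. As $q$ is arbitrary and $\alpha\le Cn$ on $\cE_{\gamma_0}$, all moments are bounded.
\end{proof}

\subsection{The effect of the sample variances}\label{s4}

Write $\partial_i=\partial/\partial\epsilon_{i,1}$, $\Pi=E_1E_1^t$ and $J=I/n$. Then
\begin{gather*}
\dot H_i:=\partial_iH=N^{-1/2}(E_1Y_i^t+Y_iE_1^t),\qquad\ddot H_i:=\partial_i^2H=2N^{-1}E_1(F_i^t\bP\bT F_i)E_1^t,\\
\dot\Delta_i:=\partial_i\Delta=2N^{-1/2}(X_0)_{1i}\Pi,\qquad\ddot\Delta_i:=\partial_i^2\Delta=2n^{-1}\Pi,
\end{gather*}
and the third derivatives vanish. Where $\sigma$ is simple, first-order perturbation theory gives
\begin{equation}\label{der}
\begin{gathered}
\partial_i\sigma=n^{-1}\tr(\Psi\dot H_i),\qquad\partial_i\Psi=\cG\dot H_i\Psi+\Psi\dot H_i\cG,\\
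\partial_i\cG=\cG\dot H_i\cG-\tr(\Psi\dot H_i)\,\cG J\cG-\cG J\cG\dot H_i\Psi-\Psi\dot H_i\cG J\cG .
\end{gathered}
\end{equation}

A \emph{word} is a trace $\tr(A_1M_1\cdots A_mM_m)$, other than $\tr(\cG\Delta)$, in which each $A_k$ is $\cG$ or $\Psi$ and each \emph{letter} $M_k$ is one of $\Delta,\Pi,J,\dot H_i,\ddot H_i,\dot\Delta_i,\ddot\Delta_i$. By \eqref{der}, derivatives of words are polynomials in words. Define
\[
\rn M=\|\cA^{1/2}M\cA^{1/2}\|_F,\qquad U=1+\rn\Delta^2,\qquad\rho_i=\alpha\sqrt{\beta_i/n}.
\]

Suppose that $\mu\le g_*+\gamma_0+1$. Both $\cG$ and $\Psi$ have the form $\cA^{1/2}Q\cA^{1/2}$ with $Q$ a projection. So a word is at most $C\prod_k\rn{M_k}$ in absolute value. For $m=1$ this uses that $\Psi$ and all letters except $\Delta$ and $J$ have bounded rank, and that $\tr(\cG J)\le C\le C\rn J$. Furthermore,
\begin{equation}\label{letters}
\rn\Pi\le\alpha,\quad\rn J\le C,\quad\rn{\dot H_i}+\rn{\dot\Delta_i}\le C\rho_i,\quad\rn{\ddot H_i}+\rn{\ddot\Delta_i}\le C\rho_i^2 .
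\end{equation}
Thus each derivative costs a factor $C\rho_i$. In particular $-C\rho_i\cA\preceq\partial_i\cA\preceq C\rho_i\cA$. Together with $\partial_iY_i=N^{-1/2}E_1F_i^t\bP\bT F_i$, these bounds give
\begin{equation}\label{slow}
|\partial_i\mu|+|\partial_i\log\alpha|+|\partial_i\log\beta_i|+|\partial_i\log U|\le C\rho_i .
\end{equation}

Fix $0<\gamma<\gamma'\le\gamma_0$. Let $\chi\in[0,1]$ be a fixed smooth function of $\mu-g_*$ that equals $1$ on $\cE_\gamma$ and $0$ off $\cE_{\gamma'}$. Let $f=f_0(a_n(\sigma-m_n))$, where $a_n=o(n)$ and $f_0$ is bounded and smooth with bounded derivatives. The choice $f=1$ is allowed. We call $h$ \emph{admissible of degree $v\ge0$} if it is a finite sum of terms
\[
\chi\,f\,U^u\times(\text{a product of words in the letters }\Delta,\Pi),
\]
where $u\in\mathbb R$, the letter $\Delta$ occurs $m$ times, and $u+m/2\le v$.

\begin{lemma}\label{L5}
Let $h$ be admissible of degree $v$, fix $t>1$, and put $\mathcal M=1+(\E\,U^{vt}\one_{\cE_{\gamma'}})^{1/t}$. Then
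\[
p\,\E\,\delta_1h=\frac{y(\kappa-1)}2\,\E\sum_i\partial_i^2h-y\,\E(n\bar\epsilon_1^2-1)h+o(\mathcal M),
\]
and both expectations on the right are $O(\mathcal M)$.
\end{lemma}

\begin{proof}
By \eqref{letters}, there is an integer $k$ such that
\begin{equation}\label{hb}
|\partial_i^lh|\le C\alpha^kU^v\rho_i^l\,\one_{\cE_{\gamma'}}\qquad(0\le l\le3).
\end{equation}
On $\cE_{\gamma'}$ the moments of $\alpha$, $\beta_i$ and $U$ grow at most polynomially in $n$, so we may restrict to events that hold w.o.p. The bound $O(\mathcal M)$ then follows from Lemma \ref{L4} and H\"older's inequality.

Regard $h$ as a function of $x=\epsilon_{i,1}$, with the other entries fixed. Let $B(x)$ be the right side of \eqref{hb} for $l=3$. We claim that for all $x$ and $\tilde x=x+u$,
\begin{equation}\label{taylor}
\big|h(\tilde x)-h(x)-uh'(x)-\tfrac12u^2h''(x)\big|+u^2|h''(\tilde x)-h''(x)|\le C|u|^3\{B(x)+B(\tilde x)\}.
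\end{equation}
Suppose first that one of the two points lies in $\cE_{\gamma'}$ and has $|u|\rho_i\le c$, where $c$ is a small constant. By \eqref{slow} and continuity, along the segment $\mu$ increases by at most $1$, and $\alpha,\beta_i,U$ change by at most a factor $2$. Then \eqref{taylor} is Taylor's theorem. Otherwise, at each of the two points either $h,h',h''$ vanish or $|u|\rho_i>c$. In that case \eqref{hb} bounds each term of \eqref{taylor} separately.

Now let $\tilde x$ be an independent copy of $x$, and let $m_3=\E x^3$. By symmetry and independence,
\[
\E(x^2-1)h(x)=\E(\tilde x^2-1)\{h(\tilde x)-h(x)\},\qquad\E\,xh''(x)=\E\,x\{h''(x)-h''(\tilde x)\}.
\]
The conditional means of $(\tilde x^2-1)u$ and $(\tilde x^2-1)u^2$ given $x$ are $m_3$ and $\kappa-1-2m_3x$. So \eqref{taylor} gives
\[
\E(\epsilon_{i,1}^2-1)h=m_3\,\E\,\partial_ih+\frac{\kappa-1}2\,\E\,\partial_i^2h+O\big(\E(1+|x|)^5B(x)\big).
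\]
We sum over $i$. Since the data are centered, $h$ is unchanged when a constant is added to the first series. Hence $\sum_i\partial_ih=0$. Also
\[
N\delta_1=\sum_i(\epsilon_{i,1}^2-1)-(n\bar\epsilon_1^2-1).
\]
It remains to bound the sum of the errors. The quantities $U$, $\beta_i$ and $\mu$ are symmetric in the $p$ series. So this sum is at most
\[
C\,\E\Big[U^v\one_{\cE_{\gamma'}}\sum_i\Big(\frac{\beta_i}n\Big)^{3/2}\frac1p\sum_j(1+|\epsilon_{i,j}|)^5\alpha_j^{k+3}\Big].
\]
W.o.p., $p^{-1}\sum_j(1+|\epsilon_{i,j}|)^{10}\le C$ for all $i$. The average over $j$ is then at most $C(p^{-1}\sum_j\alpha_j^{2k+6})^{1/2}$, which has bounded moments on $\cE_{\gamma'}$. By Lemma \ref{L4}, $\sum_i(\beta_i/n)^{3/2}=o(1)$ w.o.p.\ on $\cE_{\gamma'}$. H\"older's inequality gives the bound $o(\mathcal M)$.
\end{proof}

The next lemma shows that $\Delta$ is bounded relative to the resolvent.

\begin{lemma}\label{L6}
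For all $0<\gamma<\gamma_0$ and $q>0$, $\E\,U^q\one_{\cE_\gamma}=O(1)$.
\end{lemma}

\begin{proof}
Let $q\ge1/2$ and $\gamma<\gamma'<\gamma_0$. By exchangeability,
\[
\E\,\chi U^q=\E\,\chi U^{q-1}+p\,\E\,\delta_1h,\qquad h=\chi U^{q-1}\tr(\cA\Pi\cA\Delta).
\]
The function $h$ is admissible of degree $q-1/2$. For $q=1/2$, the right side is bounded by Lemma \ref{L5}. For $q>1/2$, take $t=(q-1/4)/(q-1/2)$. We get
\[
\E\,U^q\one_{\cE_\gamma}\le C\big(1+\E\,U^{q-1/4}\one_{\cE_{\gamma'}}\big).
\]
Induction on $q$ in steps of $1/4$ completes the proof.
\end{proof}

\begin{lemma}\label{L7}
Let $W=\tr(\Psi\Delta)=n\psi^t\Delta\psi$ and $V=\tr(\Psi\Delta\cG\Delta)=n\psi^t\Delta\cG\Delta\psi$. Then
\begin{itemize}
\item[(a)] $\|\cG^{1/2}\Delta\cG^{1/2}\|=o_P(1)$;
\item[(b)] $V=(\kappa-1)g_*+o_P(1)$;
\item[(c)] $W$ is asymptotically normal with mean $(\kappa-1)(1+2r)$ and variance $(\kappa-1)(1+2/d)/y$. If $a_n=o(n)$ and $a_n(\sigma-m_n)$ has a limit law, the two variables are asymptotically independent.
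\end{itemize}
\end{lemma}

\begin{proof}
Fix $0<\gamma<\gamma'<\gamma_0$. For admissible $h$, Lemmas \ref{L4} and \ref{L6} show that $h$ and $\sum_i\partial_i^2h$ have bounded moments of all orders. So in Lemma \ref{L5} it suffices to evaluate them up to $o_P(1)$. By Lemma \ref{L3}(a), with probability tending to one $\chi=1$ and its derivatives vanish.

\emph{Negligible terms.} Below, $h$ is $\chi f$ times a product of words. By \eqref{der}, $\sum_i\partial_i^2h$ splits into finitely many sums over $i$. Each has either two letters from $\{\dot H_i,\dot\Delta_i\}$ or one from $\{\ddot H_i,\ddot\Delta_i\}$. Each is $O_P(1)$, since $\sum_i\rho_i^2=O_P(1)$. By the Cauchy--Schwarz inequality, such a sum is $o_P(1)$ if it contains any of the following.
\begin{itemize}
\item[(i)] A derivative of $f$. This carries a factor $a_n/n$.
\item[(ii)] The letter $\dot\Delta_i$. Indeed, $\sum_i\rn{\dot\Delta_i}^2=O_P(n^{-1})$.
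\item[(iii)] The letter $J$. After at most two derivatives, every $J$ is adjacent to some $\cG$. So $\rn J$ can be replaced by $\|\cG\|_F/n\le(\|\cG\|\tr\cG)^{1/2}/n=o_P(1)$.
\item[(iv)] A \emph{link}, by which we mean cyclically consecutive factors $\Delta\cG M$ or $M\cG\Delta$ with $M\in\{\Pi,\dot H_i,\ddot H_i,\ddot\Delta_i\}$.
\end{itemize}
To verify (iv), let $K=\cA^{1/2}\Delta\cG$. Then $\|K\|_F^2\le U\|\cG\|=o_P(n)$. Hence $\|KE_1\|_F=o_P(1)$ by exchangeability, and $\sum_i\|KY_i\|_F^2=o_P(n)$. It follows that
\[
\rn{\Delta\cG\Pi}+\sum_i\Big(\rn{\Delta\cG\dot H_i}^2+\rn{\Delta\cG\ddot H_i}+\rn{\Delta\cG\ddot\Delta_i}\Big)=o_P(1),
\]
and we treat the link as a single letter of bounded rank. The same bound shows that $h=o_P(1)$ if $h$ itself contains a link. By (iii), we may use the rule $\partial_i\cG=\cG\dot H_i\cG$. Under this rule, a link survives differentiation unless its letter $\Delta$ is differentiated.

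(a) We have $\E\,\chi\tr\{(\cG\Delta)^4\}=p\,\E\,\delta_1h$ with $h=\chi\tr\{\cG\Pi(\cG\Delta)^3\}$. This word contains two links with different letters $\Delta$. Every term of its second derivative therefore contains a link or a letter $\dot\Delta_i$. So $\E\,\chi\tr\{(\cG\Delta)^4\}\to0$, and (a) follows from $\|\cG^{1/2}\Delta\cG^{1/2}\|^4\le\tr\{(\cG\Delta)^4\}$.

(b) For $k=0,1$, we have $\E\,\chi V^{k+1}=p\,\E\,\delta_1h$ with $h=\chi V^k\tr(\Psi\Pi\cG\Delta)$. The last word contains a link. The only term that is not negligible is the one in which both derivatives fall on its $\Delta$. Since $\sum_i\ddot\Delta_i=2\Pi$, Lemma \ref{L3}(c) gives
\[
\sum_i\partial_i^2h=2V^k\tr(\Psi\Pi\cG\Pi)+o_P(1)=2g_*V^k\,n|\psi_1|^2+o_P(1).
\]
By exchangeability, $\E\,\chi V^kp|\psi_1|^2=\E\,\chi V^k$. Hence $\E\,\chi V^{k+1}=(\kappa-1)g_*\E\,\chi V^k+o(1)$ for $k=0,1$. This proves (b).

(c) For $k\ge0$, we have $\E\,\chi fW^{k+1}=p\,\E\,\delta_1h$ with $h=\chi fW^k\tr(\Psi\Pi)$. A derivative of $\Psi$ inside a factor $W$ creates a link. Therefore
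\begin{equation}\label{lap}
\sum_i\partial_i^2h=2kfW^{k-1}(n|\psi_1|^2)^2+fW^k\sum_i\partial_i^2\tr(\Psi\Pi)+o_P(1).
\end{equation}
Up to $o_P(1)$, the last sum equals
\[
\sum_i\Big\{4\tr(\Pi\cG\dot H_i\cG\dot H_i\Psi)+2\tr(\Pi\cG\ddot H_i\Psi)+2\tr(\Pi\cG\dot H_i\Psi\dot H_i\cG)\Big\}.
\]
Insert the formula for $\dot H_i$. Terms containing $E_1^t\cG Y_i$ or its transpose are negligible, because
\[
N^{-1}\sum_i\|E_1^t\cG Y_i\|_F^2\le\|X\|^2\|\cG\|\alpha/N=o_P(1).
\]
Write $\cG_{11}=E_1^t\cG E_1$ and $\Psi_{11}=E_1^t\Psi E_1$. What remains is
\[
4\tr\Big[\cG_{11}\Big(\frac1N\sum_iY_i^t\cG Y_i+\langle\bP\bT\rangle\Big)\Psi_{11}\Big]+2\tr\Big[\cG_{11}\Big(\frac1N\sum_iY_i^t\Psi Y_i\Big)\cG_{11}\Big].
\]
By Lemma \ref{L3}(c) and $\langle\bP\bT\rangle=\theta I+O(n^{-1})$, this equals $4r\,n|\psi_1|^2+2/y+o_P(1)$.

The variables $\chi$, $f$ and $W$ are symmetric in the series. So in the expectations of Lemma \ref{L5} we may average the other factors over $j$. By Lemmas \ref{L3}(b) and \ref{L4}, the averages of
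\[
p|\psi_j|^2,\qquad(p|\psi_j|^2)^2,\qquad(n\bar\epsilon_j^2-1)\,p|\psi_j|^2
\]
converge in $L^2$ on $\cE_{\gamma'}$ to $1$, $1+2/d$ and $0$. Lemma \ref{L5} and \eqref{lap} now give
\[
\E\,\chi fW^{k+1}=(\kappa-1)(1+2r)\,\E\,\chi fW^k+k\,\frac{(\kappa-1)(1+2/d)}y\,\E\,\chi fW^{k-1}+o(1).
\]
This is the recursion for the moments of the normal law in (c). So $\E\,\chi fW^k$ equals $\E f$ times the $k$-th moment of that law, up to $o(1)$. The method of moments with $f=1$ gives the limit law. Applied under the weights $f$, for $f_0\ge0$ of compact support, it gives the asymptotic independence.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Let $z=\sigma+x/n$, with $x$ in a fixed bounded interval. We have $\|\bR_\tau\|<z$ if and only if $z(I+\Delta)-H$ is positive definite. The compression of this matrix to $\psi^\perp$ is
\begin{equation}\label{comp}
\cG^{-1/2}\big(I+xn^{-1}\cG+z\,\cG^{1/2}\Delta\cG^{1/2}\big)\cG^{-1/2}.
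\end{equation}
By Lemmas \ref{L3}(a) and \ref{L7}(a), the middle factor is $I+o_P(1)$ in norm, uniformly in $x$. So \eqref{comp} is positive definite with probability tending to one, and $n$ times its Schur complement equals
\[
x+zW-(1+o_P(1))z^2V .
\]
The sign of this number decides whether $\|\bR_\tau\|<z$. Since $W$ and $V$ are bounded in probability,
\begin{equation}\label{exp}
n(\|\bR_\tau\|-\|\bS_\tau\|)=-\sigma_*W+\sigma_*^2V+o_P(1).
\end{equation}
By Lemma \ref{L7} and $\sigma_*g_*=1+r$, the right side is asymptotically normal with
\begin{equation}\label{mv}
\text{mean }-(\kappa-1)\sigma_*r\qquad\text{and variance }(\kappa-1)\sigma_*^2(1+2/d)/y .
\end{equation}
For $\tau\ge1$ we have $d=2$ and $D_n=(2\sigma_*+o_P(1))(\|\bR_\tau\|-\|\bS_\tau\|)$. Substituting \eqref{const} gives \eqref{clt}.

If $\kappa>1$, the limit law is continuous, so the distribution functions converge uniformly. Bounding the normal density by its maximum gives \eqref{lower}. The independence statement follows from \eqref{exp} and Lemma \ref{L7}(b),(c). \qed

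\subsection{Proof of Theorem \ref{T2}}

By Lemma \ref{L3}(a), $\sigma$ is simple with probability tending to one. Take $z=\|\bR_\tau\|$, for which $x=O_P(1)$ by \eqref{exp}. As \eqref{comp} is positive definite, the kernel of $z(I+\Delta)-H$ is one-dimensional. It is spanned by
\[
\tilde\psi=\psi-z\,\cG^{1/2}(I+o_P(1))\,\cG^{1/2}\Delta\psi .
\]
Hence $|\tilde\psi-\psi|^2\le O_P(1)\|\cG\|V/n=o_P(1)$. The top eigenvector of $(I+\Delta)^{-1/2}H(I+\Delta)^{-1/2}$ is $(I+\Delta)^{1/2}\tilde\psi$. Since $\|\Delta\|=o_P(1)$, it is within $o_P(1)$ of $\psi$. For $\tau\ge1$, the two blocks of a unit top eigenvector are the leading left and right singular vectors divided by $\sqrt2$. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{T3}}

The derivation of \eqref{exp} and \eqref{mv}, the independence statement and the comparison of the top eigenvectors all hold for $\tau=0$. It remains to substitute $d=1$, $r=y^{-1/2}$ and $\sigma_*=(1+\sqrt y)^2$ in \eqref{mv}. \qed

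\end{document}
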